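# Training SVMs Without Offset: How Large Must the Working Sets Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decomposition solvers for support vector machines without offset that use a Gaussian kernel on $\mathbb R^d$. For $n$ samples, regularization parameter $\lambda$, and accuracy $\varepsilon$, Steinwart, Hush, and Scovel proved an iteration bound consisting of $1/(\lambda\varepsilon)^2$ and a term of order $n$ times a logarithm. Later work on dual coordinate ascent reduces the first term to $1/(\lambda\varepsilon)$. For fixed $d$, we construct working sets of size $q$ that multiply the latter term by $\exp(-\Omega(q^{1/d}/\ln(eq)))$ and divide the second term by $q$, for all training sets and kernel widths. Working sets of polylogarithmic size therefore remove the polynomial term altogether. A lower bound for all selection strategies identifies the critical size. For fixed small $\varepsilon$, the worst-case number of iterations per sample is $\lambda^{-1+o(1)}$ exactly when $q/\ln^d(1/\lambda)\to0$, and it is $\lambda^{-o(1)}$ when this ratio tends to infinity.

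**Keywords:** support vector machines, decomposition algorithms, Gaussian kernels, iteration complexity

## 1. Introduction

Support vector machines (SVMs) are commonly trained by repeatedly optimizing the dual objective over a small working set of variables. Steinwart et al. (2011) developed such solvers for SVMs without offset, with working sets of size one or two and a clipped duality gap as stopping criterion. For $2\lambda\varepsilon\le1$, their Theorem 6 guarantees termination within

$$\Big\lceil\frac1{\lambda^2\varepsilon^2}\Big\rceil+\max\Big\{0,\Big\lceil2n\ln\frac{2\gamma_0}{\varepsilon^2}\Big\rceil\Big\}\tag{1}$$

iterations, where $\gamma_0$ is the initial dual sub-optimality. Their experiments use Gaussian kernels and values of $\lambda$ down to order $n^{-2}$, where the first summand dominates. They close by asking, among other things, whether larger working sets can help.

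The first summand has since been reduced. The analysis of dual coordinate ascent by Shalev-Shwartz and Zhang (2013) gives the order $1/(\lambda\varepsilon)$; see also Lacoste-Julien et al. (2013) and, for greedy and working set methods, Beck et al. (2018). Accelerated randomized methods need $n+\sqrt{n/(\lambda\varepsilon)}$ coordinate updates up to logarithmic factors, see Shalev-Shwartz and Zhang (2016). These bounds are still polynomial in $1/(\lambda\varepsilon)$. Linear rates are also known, see List and Simon (2009), Wang and Lin (2014), and Gladin and Ibodova (2026), but they involve eigenvalues or error bound constants of the individual problem. Outside the class of decomposition methods, Gu et al. (2023) obtain a logarithmic dependence on the accuracy for Gaussian kernels by an interior point method, under a bound on the radius of the data relative to the kernel width.

In this paper we show how the first summand depends on the working set size $q$ when the kernel is Gaussian. Our main result, Theorem 11, replaces (1) by

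$$c_d\left(\frac1{\lambda\varepsilon}\exp\Big(-\frac{q^{1/d}}{450\ln(eq)}\Big)+\frac nq\Big(1+\ln_+\frac{\gamma_0}{\varepsilon^2}\Big)\right),\qquad1\le q\le n,\tag{2}$$

where $\ln_+:=\max\{0,\ln\}$ and $c_d$ depends only on $d$. Nothing is assumed about the samples or the kernel width, and selecting a working set costs time linear in $n$ and polynomial in $q$. Once $q$ exceeds a power of $\ln(1/(\lambda\varepsilon))$, only the second summand remains. The improvement persists when every variable in every working set is counted separately. For example, for fixed $d$ and $\varepsilon$ and $\lambda\asymp n^{-2}$, the three polynomial bounds above give about $n^4$, $n^2$, and $n^{3/2}$ variable updates, while ours gives $O(n\ln n)$.

We also prove that the power $q^{1/d}$ cannot be improved by any selection strategy. Together, our bounds show that the exponent of $1/\lambda$ drops below one precisely when $q$ reaches the order $\ln^d(1/\lambda)$. In particular, no choice of pairs can lower this exponent.

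Our working sets consist of groups of nearby samples. This idea occurs in the strategy WSS 4 of Steinwart et al. (2011), in the spatial decompositions of Hsieh et al. (2014) and Thomann et al. (2017), and in Schwarz methods for Gaussian interpolation, see Yokota et al. (2010). Splitting a feasible direction by a partition of unity is standard for obstacle problems, see Tai (2003), and extracting a small working set from a basic solution of a linear program follows List and Simon (2007). The main new ingredients are a localization estimate for the Gaussian quadratic form that holds for arbitrary point sets, and a training set that is hard to classify although all its small subsets are comparatively well conditioned.

Section 2 recalls the optimization problem, and Section 3 describes the selection strategy. The upper and lower bounds are proved in Sections 4 and 5. Section 6 discusses limitations and open questions.

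## 2. The Basic Algorithm: Optimizing Several Coordinates

Let $(x_1,y_1),\dots,(x_n,y_n)$ be samples with labels $y_i\in\{-1,1\}$, and let $k$ be a kernel with $k(x,x)=1$. We write $K_{i,j}:=y_iy_jk(x_i,x_j)$ and $Q(v):=\langle v,Kv\rangle$, so that $0\le Q(v)\le\|v\|_1^2$. The dual problem of the SVM without offset is to maximize

$$W(\alpha):=\langle\mathbf 1,\alpha\rangle-\tfrac12Q(\alpha)\qquad\text{over}\qquad[0,C]:=[0,C_1]\times\dots\times[0,C_n].$$

We put $R:=1/(2\lambda)$. As in (1), we assume throughout that the class weights are at most one and that $2\lambda\varepsilon\le1$, that is,

$$0<C_i\le R/n\qquad\text{and}\qquad0<\varepsilon\le R.$$

The unweighted case is $C_i=R/n$. With $[t]_0^2:=\max\{0,\min\{2,t\}\}$, the stopping criterion of Steinwart et al. (2011) is

$$S(\alpha):=Q(\alpha)-\langle\mathbf 1,\alpha\rangle+\sum_{i=1}^nC_i[\nabla W_i(\alpha)]_0^2\le\varepsilon R.\tag{3}$$

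By a *$q$-solver* we mean Algorithm 1 with any rule for selecting $I$. The 1D-SVM of Steinwart et al. (2011) is the $1$-solver that selects the index with the largest gain, and their 2D-SVMs are $2$-solvers.

> **Algorithm 1** $q$-solver
>
> Initialize $\alpha\in[0,C]$. While $S(\alpha)>\varepsilon R$:
> 1. Select $I\subset\{1,\dots,n\}$ with $|I|\le q$.
> 2. Maximize $W$ over $[0,C]$ with the coordinates outside $I$ held fixed.
> 3. Update $\nabla W(\alpha)$ and $S(\alpha)$.

Let $\gamma(\alpha|I)$ be the increase of $W$ in Step 2. We fix a dual solution $\alpha^*$ and write $\gamma(\alpha):=W(\alpha^*)-W(\alpha)$. For the initial vector $\alpha^{(0)}$ we put

$$\gamma_0:=\gamma(\alpha^{(0)}),\qquad\Lambda:=1+\ln_+(\gamma_0/\varepsilon^2).$$

The duality gap is $\operatorname{gap}(\alpha)=\sum_i\operatorname{gap}_i(\alpha)$, where

$$\operatorname{gap}_i(\alpha):=\max_{a\in[0,C_i]}(a-\alpha_i)\nabla W_i(\alpha).$$

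It equals $S(\alpha)$ without the clipping at $2$, so $S(\alpha)\le\operatorname{gap}(\alpha)$. Concavity gives $\gamma(\alpha)\le\operatorname{gap}(\alpha)$.

We need two elementary bounds on the gain. The first combines Lemmas 3 and 4 of Steinwart et al. (2011).

**Lemma 1** *Let $1\le s\le n$. If $I$ contains $s$ indices with the largest values of $\operatorname{gap}_i(\alpha)$, then*

$$\gamma(\alpha|I)\ge\frac12\min\Big\{\frac{s\operatorname{gap}(\alpha)}n,\frac{\operatorname{gap}(\alpha)^2}{R^2}\Big\}.$$

**Proof** Let $v$ move these $s$ coordinates to the endpoints that attain $\operatorname{gap}_i(\alpha)$. Then $\langle\nabla W(\alpha),v\rangle\ge s\operatorname{gap}(\alpha)/n$ and $Q(v)\le(sR/n)^2$. Now maximize $t\langle\nabla W(\alpha),v\rangle-t^2Q(v)/2$ over $t\in[0,1]$. ■

**Lemma 2** *If Step 2 replaces $\alpha$ by $\alpha+v$, then $Q(v)\le2\gamma(\alpha|I)$. In particular, $Q(\alpha^*-\alpha)\le2\gamma(\alpha)$.*

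**Proof** We have $\gamma(\alpha|I)=\langle\nabla W(\alpha+v),v\rangle+Q(v)/2$, and the first term is nonnegative by the optimality of $\alpha+v$. ■

## 3. Working Sets of Size $q$

Unless stated otherwise, $k$ is from now on a Gaussian kernel on $\mathbb R^d$. Since the samples are arbitrary, we may rescale them and assume $k(x,x')=\exp(-\|x-x'\|_2^2/2)$. The symbol $c_d$ denotes positive constants that depend only on $d$ and may change between occurrences. Operation counts refer to real arithmetic with elementary functions at unit cost.

The strategy has two integer parameters $N\ge d$ and $1\le m\le N$. The choice $m=1$ leads to (2), and larger values are needed only for the threshold in Section 5. We define

$$B:=3\sqrt N,\qquad\tau:=de^{-2N}\le1,\qquad h:=2eB\Big(1+\ln\frac Nm\Big),\qquad s:=\lfloor q/3\rfloor,$$

and consider working set sizes with

$$\Big(450N\Big(1+\ln\frac Nm\Big)\Big)^d\le q\le n.\tag{4}$$

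### 3.1 Cells and Local Features

The following approximation is the one behind the Fourier version of the fast Gauss transform, see Greengard and Sun (1998). It does not involve $m$ or $q$.

**Lemma 3** *For every $\varrho\ge B$ there is an explicit map $\Psi:\mathbb R^d\to\mathbb R^r$ with $r\le(B\varrho)^d$ such that*

$$|k(x,x')-\langle\Psi(x),\Psi(x')\rangle|\le\tau\qquad\text{whenever }\|x-x'\|_\infty\le\varrho.$$

**Proof** Let $\varphi$ be the standard normal density and $a_l:=(\pi/\varrho)\varphi(\pi l/\varrho)$. Poisson summation gives

$$\sum_{l\in\mathbb Z}e^{-(t+2l\varrho)^2/2}=\sum_{l\in\mathbb Z}a_l\cos(\pi lt/\varrho).$$

For $|t|\le\varrho$, the terms with $l\ne0$ on the left sum to at most $2\sum_{l\ge1}e^{-l^2B^2/2}\le3e^{-B^2/2}$. For $J:=\lceil B\varrho/\pi\rceil$, we have $\sum_{|l|>J}a_l\le2\int_B^\infty\varphi\le2e^{-B^2/2}$. Hence the right hand side, truncated to $|l|\le J$, is within $\delta:=5e^{-9N/2}$ of $e^{-t^2/2}$.

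Evaluated at a difference of two points, the truncated sum is an inner product of $2J+1\le B\varrho$ sine and cosine features. The $d$-fold tensor product of these features has error at most $(1+\delta)^d-1\le2d\delta\le\tau$. ■

We apply the lemma with $\varrho:=3h$ and write $\Phi v:=\sum_iy_iv_i\Psi(x_i)$. Since $3Bh\le147N(1+\ln(N/m))$, condition (4) gives $r+3\le q/3$. It also gives $q/4\le s\le n$.

For $j\in\mathbb Z^d$ we define the *cell*

$$I_j:=\{i:x_i\in hj+[-h,2h)^d\}.$$

Every sample belongs to $3^d$ cells. The *color* of a cell is the residue of $j$ modulo $4$, so there are $4^d$ colors. Distinct cells of one color are disjoint and separated by a distance of at least $h$. Kernel values between them are thus at most $\tau$.

We measure the size of a cell by a count that also gives some weight to the surrounding samples:

$$n_j:=\sum_{i=1}^n\prod_{l=1}^d\min\Big\{1,\frac4{(x_{i,l}/h-j_l)^2}\Big\},\qquad t_j:=\min\Big\{1,\frac s{n_j}\Big\}.$$

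The function $\min\{1,4/t^2\}$ is unimodal with maximum $1$ and integral $8$, and it equals $1$ on $[-2,2]$. Therefore

$$|I_j|\le n_j\qquad\text{and}\qquad\sum_{j\in\mathbb Z^d}n_j\le9^dn.\tag{5}$$

The nonempty cells, their sizes, and the features are computed once, with at most $c_dn^2$ operations.

### 3.2 Solving the Cell Problems

Fix $\alpha\in[0,C]$ and write $g:=\nabla W(\alpha)$. Let $U_j$ be the box of all $v\in\mathbb R^n$ that are supported in $I_j$ and satisfy $\alpha+v\in[0,C]$. We rate a cell by

$$G_j^*:=\max_{v\in U_j}G_j(v),\qquad G_j(v):=\langle g,v\rangle-\frac{t_j}2\|\Phi v\|_2^2-\frac{\tau s}2\|v\|_2^2.$$

Since $0\in U_j$, we have $G_j^*\ge0$. A cell may contain all samples, but the next lemma shows that rating it costs only linear time in their number.

**Lemma 4** *For a nonempty cell, a vector $v^j\in U_j$ with $G_j(v^j)\ge G_j^*/2$ can be computed with $O(|I_j|q^5)$ operations.*

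The proof uses the following guarantee for the ellipsoid method, see (Bubeck, 2015, Theorem 2.4). For a convex function on a Euclidean ball in $\mathbb R^r$ and $\delta\le1/2$, it finds in $O(r^2\ln(1/\delta))$ steps a point whose sub-optimality is at most $\delta$ times the oscillation of the function on the ball. A step needs one value, one gradient, and $O(r^2)$ further operations.

**Proof** Let $A$ be the restriction of $\sqrt{t_j}\,\Phi$ to vectors supported in $I_j$. From $\|\Psi(x)\|_2^2\le2$ and $t_j|I_j|\le s$ we get $\|A\|^2\le2s$. For $\omega\in\mathbb R^r$ put

$$F(\omega):=\tfrac12\|\omega\|_2^2+\max_{v\in U_j}\Big(\langle g,v\rangle-\langle\omega,Av\rangle-\frac{\tau s}2\|v\|_2^2\Big).$$

The maximizer $v(\omega)$ is obtained by coordinatewise clipping. The function $F$ is strongly convex, and its gradient $\omega-Av(\omega)$ is Lipschitz with constant $\kappa:=1+2/\tau$. Completing the square shows

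$$F(\omega)\ge G_j^*\qquad\text{and}\qquad F(\omega)-G_j(v(\omega))=\tfrac12\|\nabla F(\omega)\|_2^2.$$

Hence $\min F=G_j^*$. Moreover, $G_j^*\ge G_j(v(0)/\kappa)\ge F(0)/\kappa$.

If $F(0)=0$, we return $v^j=0$. Otherwise consider the ball $\|\omega\|_2^2\le2F(0)$. It contains the minimizer because $F(\omega)\ge\|\omega\|_2^2/2$, and on this ball $F-\min F\le4\kappa F(0)\le4\kappa^2G_j^*$. With $\delta:=1/(8\kappa^3)$, the ellipsoid method thus yields an $\omega$ with

$$\tfrac12\|\nabla F(\omega)\|_2^2\le\kappa\big(F(\omega)-\min F\big)\le G_j^*/2.$$

We return $v(\omega)$. There are $O(r^2N)$ steps of cost $O(r|I_j|+r^2)$, and $r,N\le q$. ■

### 3.3 Selecting a Working Set of Size $q$

Procedure 1 takes the cells with the best ratio of gain to size until a budget of $s$ is used up. If the last cell does not fit, it is represented by a subset of its samples.

> **Procedure 1** Select a working set
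>
> 1. Compute $v^j$ by Lemma 4 for all nonempty cells.
> 2. Choose the color with the largest sum of the values $G_j(v^j)$. Use only the nonempty cells of this color in Steps 3 and 4.
> 3. Maximize $\sum_jp_jG_j(v^j)$ subject to $p_j\in[0,1]$ and $\sum_jp_jn_j\le s$. Take a solution with at most one fractional $p_j$.
> 4. Set $\theta_i:=p_j$ for $i\in I_j$, and $\theta_i:=0$ for all other samples. If $p_j$ is fractional, change the values $\theta_i\in[0,1]$, $i\in I_j$, until at most $r+3$ of them are fractional, while preserving
> $$\sum_{i\in I_j}(\theta_i-p_j)\big(1,\ (v_i^j)^2,\ g_iv_i^j,\ y_iv_i^j\Psi(x_i)\big)=0.\tag{6}$$
> 5. Return the set $I$ consisting of all $i$ with $\theta_i>0$ and of $s$ indices with the largest $\operatorname{gap}_i(\alpha)$.

Step 3 is a fractional knapsack problem, which weighted median selection solves in linear time. Step 4 is Carathéodory's reduction. As long as $r+4$ values are fractional, the corresponding vectors in (6) are linearly dependent, and we move along a dependence until one value reaches $0$ or $1$. This takes $O(nr^3)$ operations in total. Altogether, Procedure 1 needs at most $c_dnq^5$ operations.

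**Lemma 5** *The set returned by Procedure 1 satisfies $|I|\le q$ and*

$$\gamma(\alpha|I)\ge\frac s{2\cdot36^dn}\sum_{j\in\mathbb Z^d}G_j^*.$$

**Proof** In this proof, sums over $j$ refer to the nonempty cells of the chosen color. By (5) and (6) we have $\sum_i\theta_i=\sum_jp_j|I_j|\le s$. Hence at most $s+r+3$ of the $\theta_i$ are positive, and $|I|\le2s+r+3\le q$.

Put $w_i^j:=\theta_iv_i^j$ and $w:=\sum_jw^j$. Then $w$ is supported in $I$, and $\alpha+w$ is feasible. From (6) and the Cauchy–Schwarz inequality we get

$$\langle g,w^j\rangle=p_j\langle g,v^j\rangle,\qquad\Phi w^j=p_j\Phi v^j,\qquad\|w\|_1^2\le s\sum_jp_j\|v^j\|_2^2.$$

Using Lemma 3 within cells and the bound $\tau$ between cells, we also have

$$Q(w)\le\sum_j\|\Phi w^j\|_2^2+\tau\|w\|_1^2.$$

The constraints of Step 3 imply $p_j\le t_j$, and thus

$$W(\alpha+w)-W(\alpha)\ge\sum_jp_jG_j(v^j).$$

By (5), the constant choice $p_j=s/(9^dn)$ is admissible in Step 3. Steps 1 and 2 lose at most the factors $2$ and $4^d$, respectively. ■

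## 4. Convergence Analysis

By Lemma 5, it remains to show that the cells together offer a large gain. We do this by cutting $\alpha^*-\alpha$ into local pieces. The difficulty is that $Q(\alpha^*-\alpha)$ may be tiny because of cancellations, which a sharp cut would destroy.

Let $\mu$ be the standard normal distribution on $\mathbb R^d$, and write $\hat v(\xi):=\sum_iy_iv_ie^{\mathrm i\langle\xi,x_i\rangle}$. Then

$$Q(v)=\int|\hat v|^2\,d\mu,\qquad\text{and we define}\qquad Q_B(v):=\int_{[-B,B]^d}|\hat v|^2\,d\mu.$$

For a function $\phi$ on $\mathbb R^d$ and $z\in\mathbb R^d$, we denote by $\phi_zv$ the vector with entries $\phi(x_i-z)v_i$.

We use two windows. The first has compact support and is built by the classical method of convolving intervals of decreasing length, see Ingham (1934).

**Lemma 6** *There is a continuous $\chi:\mathbb R^d\to[0,1]$ that vanishes outside $(-h,h)^d$, has integral $(h/2)^d$, and satisfies*

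$$Q(\chi_zv)\le e^{dm}Q_B(v)+\tau\|v\|_1^2,\qquad z\in\mathbb R^d,\ v\in\mathbb R^n.$$

**Proof** Let $Y:=Y_1+\dots+Y_N$, where the $Y_l$ are independent and uniform on the centered intervals of radius $eB/\max\{l,m\}$. Then $|Y|\le eB(1+\ln(N/m))=h/2$. The characteristic function of $Y_l$ at $\omega$ has modulus at most $1/e$ whenever $\max\{l,m\}\le B|\omega|$. Hence the characteristic function $\rho_1$ of $Y$, which is real and even, satisfies

$$|\rho_1(\omega)|\le e^{m-B|\omega|}\ \text{ if }|\omega|\le N/B,\qquad|\rho_1(\omega)|\le e^{-N}\ \text{ if }|\omega|\ge N/B.\tag{7}$$

The triangle function $\Delta(t):=\max\{0,1-2|t|/h\}$ is the characteristic function of a probability measure $\nu$. We put $\chi(x):=\prod_l\mathbb E\,\Delta(x_l-Y)$ and $\rho(\omega):=\prod_l\rho_1(\omega_l)$. The claims on the range, support, and integral of $\chi$ are immediate. Moreover,

$$\widehat{\chi_zv}(\xi)=\int e^{-\mathrm i\langle\omega,z\rangle}\rho(\omega)\,\hat v(\xi+\omega)\,d\nu^{\otimes d}(\omega),$$

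so Jensen's inequality gives

$$Q(\chi_zv)\le\sup_{\omega\in\mathbb R^d}\ \rho(\omega)^2\int|\hat v(\xi+\omega)|^2\,d\mu(\xi).$$

If $\|\omega\|_\infty\ge N/B$, the expression in the supremum is at most $e^{-2N}\|v\|_1^2$ by (7).

Now let $\|\omega\|_\infty<N/B=\sqrt N/3$. For $\xi\sim\mu$, the probability of $\xi+\omega\notin[-B,B]^d$ is at most $2de^{-32N/9}\le\tau$. At a point $\zeta\in[-B,B]^d$, the density of $\xi+\omega$ with respect to $\mu$ is $e^{\langle\zeta,\omega\rangle-\|\omega\|_2^2/2}\le e^{B\|\omega\|_1}$. The integral is therefore at most $e^{B\|\omega\|_1}Q_B(v)+\tau\|v\|_1^2$. Finally, (7) gives $\rho(\omega)^2\le|\rho(\omega)|\le\min\{1,e^{dm-B\|\omega\|_1}\}$. ■

The second window has a compactly supported Fourier transform. It distributes $Q_B$ over space without an additive error, which will keep $n$ out of the first summand of (2).

**Lemma 7** *For $\psi(x):=\prod_{l=1}^d\big(\frac{\sin(x_l/h)}{x_l/h}\big)^2$ and all $u\in\mathbb R^n$ we have*

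$$\int_{\mathbb R^d}Q_B(\psi_zu)\,dz\le(7h)^dQ(u).$$

**Proof** The Fourier transform of $\psi$ is supported in $[-2/h,2/h]^d$, and $\int\psi^2\le\int\psi=(\pi h)^d$. Plancherel's theorem in the variable $z$ shows

$$\int|\widehat{\psi_zu}(\xi)|^2\,dz=\Big(\int\psi^2\Big)\int|\hat u(\xi+\omega)|^2\,d\nu'(\omega),$$

where $\nu'$ is the probability measure whose density is proportional to the squared Fourier transform of $\psi$. For $\|\xi\|_\infty\le B$ and $\|\omega\|_\infty\le2/h$, the density of $\mu$ at $\xi$ is at most $e^{d(2B/h+2/h^2)}\le2^d$ times its density at $\xi+\omega$. Integrating over $\xi\in[-B,B]^d$ gives the bound $(2\pi h)^dQ(u)$. ■

The two windows yield the following estimate for one iteration.

**Proposition 8** *Assume (4), let $\gamma:=\gamma(\alpha)>0$, and let $I$ be selected by Procedure 1. Then*

$$\frac1{\gamma(\alpha|I)}\le16\cdot72^{2d}\Big(\frac{e^{dm}n}{s\gamma}+\frac{\tau R^2}{\gamma^2}\Big).$$

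**Proof** Let $u:=\alpha^*-\alpha$, so that $\|u\|_\infty\le R/n$. Fix $\eta\in[0,1]$, $j\in\mathbb Z^d$, and $z\in hj+[0,h)^d$. The vector $v:=\eta\chi_z\psi_zu$ is supported in $I_j$, and each $v_i$ lies between $0$ and $u_i$. Thus $v\in U_j$.

If $|x_{i,l}-hj_l|\ge2h$, then $|x_{i,l}-z_l|\ge|x_{i,l}-hj_l|/2$. Comparing $\psi$ with the definition of $n_j$ therefore gives $\sum_i\psi(x_i-z)\le n_j$. It follows that

$$\|\psi_zu\|_1\le\frac{n_jR}n,\qquad\|v\|_1\le\frac{\eta n_jR}n,\qquad\|v\|_2^2\le\frac{\eta^2n_jR^2}{n^2}.$$

By Lemma 3 we have $\|\Phi v\|_2^2\le Q(v)+\tau\|v\|_1^2$. We bound $Q(v)$ by applying Lemma 6 to $\psi_zu$. Since $t_j\le1$ and $t_jn_j\le s$, we obtain

$$G_j^*\ge G_j(v)\ge\eta\langle g,\chi_z\psi_zu\rangle-\frac{\eta^2}2e^{dm}Q_B(\psi_zu)-\frac{3\eta^2}2\cdot\frac{\tau sn_jR^2}{n^2}.$$

We average over $z\in hj+[0,h)^d$ and sum over all $j\in\mathbb Z^d$. By Lemma 7 and (5),

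$$\sum_jG_j^*\ge\eta\Big(h^{-d}\int\chi\psi\Big)\langle g,u\rangle-\frac{\eta^2}27^de^{dm}Q(u)-\frac{3\eta^2}2\cdot\frac{9^d\tau sR^2}n.$$

Since $\psi\ge2^{-d}$ on $[-h,h]^d$, the factor in parentheses is at least $4^{-d}$. Moreover, $\langle g,u\rangle\ge\gamma$ by concavity, and $Q(u)\le2\gamma$ by Lemma 2. Hence

$$\sum_jG_j^*\ge4^{-d}\eta\gamma-\eta^2E,\qquad\text{where}\quad E:=2\cdot9^d\Big(e^{dm}\gamma+\frac{\tau sR^2}n\Big).$$

The choice $\eta:=4^{-d}\gamma/(2E)\le1$ gives $\sum_jG_j^*\ge16^{-d}\gamma^2/(4E)$, and Lemma 5 completes the proof. ■

Next we convert bounds on the gain into bounds on the number of iterations. This step holds for every normalized kernel.

**Proposition 9** *Let $A,a,b>0$. Assume that every iteration of a $q$-solver satisfies*

$$\frac1{\gamma(\alpha|I)}\le\min\Big\{A,\ \frac a{\gamma(\alpha)}+\frac b{\gamma(\alpha)^2}\Big\}.$$

*Then the solver performs at most $2\sqrt{Ab}+a+a\ln_+(A\gamma_0/a)$ iterations.*

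**Proof** The function $\phi(x):=\min\{A,a/x\}+\min\{A,b/x^2\}$ is nonincreasing and dominates $\min\{A,a/x+b/x^2\}$. If an iteration reduces the sub-optimality from $\gamma$ to $\gamma'$, then $\int_{\gamma'}^\gamma\phi\ge(\gamma-\gamma')\phi(\gamma)\ge1$. The number of iterations is thus at most $\int_0^{\gamma_0}\phi$, which is bounded by the stated quantity. ■

For very small $q$ we need the following consequence. Its order is that of Shalev-Shwartz and Zhang (2013), up to the argument of the logarithm, and we do not claim it as new.

**Corollary 10** *For every normalized kernel, the 1D-SVM and every solver whose gain at each iteration is at least that of the 1D-SVM terminate within $2/(\lambda\varepsilon)+3n\Lambda$ iterations.*

**Proof** Before termination we have $\operatorname{gap}(\alpha)\ge\max\{\gamma(\alpha),\varepsilon R\}$. By Lemma 1 with $s=1$, Proposition 9 applies with $A:=2\max\{n/(\varepsilon R),\varepsilon^{-2}\}$, $a:=2n$, and $b:=2R^2$. Here $2\sqrt{Ab}\le4R/\varepsilon+n$ and $A/a\le\varepsilon^{-2}$. ■

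We can now prove the main result.

**Theorem 11** *Consider a Gaussian kernel of any width on $\mathbb R^d$, any training set of size $n$ with class weights at most one, any $\lambda,\varepsilon>0$ with $2\lambda\varepsilon\le1$, and any initial vector. Let $\Lambda=1+\ln_+(\gamma_0/\varepsilon^2)$.*

*(i) If $N\ge d$, $1\le m\le N$, and (4) holds, then Algorithm 1 with Procedure 1 reaches the stopping criterion (3) after at most*

$$c_d\Big(\frac{e^{-N}}{\lambda\varepsilon}+e^{dm}\,\frac nq\,\Lambda\Big)$$

*iterations.*

*(ii) For every $1\le q\le n$ there is a deterministic $q$-solver that terminates after at most*

$$c_d\left(\frac1{\lambda\varepsilon}\exp\Big(-\frac{q^{1/d}}{450\ln(eq)}\Big)+\frac nq\,\Lambda\right)$$

*iterations. After a preprocessing with $c_dn^2$ operations, it selects each working set with at most $c_dnq^5$ operations.*

*(iii) Let $m:=1$ and $N:=\max\{d,\lceil\ln(1/(\lambda\varepsilon))\rceil\}$. If $(450N\ln(eN))^d\le q\le n$, then the solver in (i) needs at most $c_dn\Lambda/q$ iterations, and hence at most $c_dn\Lambda$ updates of single variables.*

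**Proof** (i) Before termination we have $\operatorname{gap}(\alpha)>\varepsilon R$. By Step 5 of Procedure 1, Lemma 1, and Proposition 8, we may apply Proposition 9 with

$$A:=2\max\Big\{\frac n{s\varepsilon R},\frac1{\varepsilon^2}\Big\},\qquad a:=16\cdot72^{2d}\,\frac{e^{dm}n}s,\qquad b:=16\cdot72^{2d}\,\tau R^2.$$

From $\varepsilon\le R$ and $s\le n$ we get $A/a\le\varepsilon^{-2}$. Furthermore,

$$\sqrt{Ab}\le c_de^{-N}\max\Big\{\sqrt{\frac ns\cdot\frac R\varepsilon},\ \frac R\varepsilon\Big\}\le c_de^{-N}\Big(\frac R\varepsilon+\frac ns\Big).$$

Since $s\ge q/4$, the assertion follows.

(ii) Put $m:=1$ and $N:=\lfloor q^{1/d}/(450\ln(eq))\rfloor$. If $N\ge d$, then (4) holds and we use (i) together with the operation counts of Section 3. If $N<d$, then $q\le c_d$ and the exponential factor is at least $e^{-d}$. In this case the 1D-SVM has the required properties by Corollary 10.

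(iii) This follows from (i), because $e^{-N}/(\lambda\varepsilon)\le1\le n/q$. ■

The proof uses only the two explicit steps constructed in Lemmas 1 and 5. The bounds therefore remain valid if the exact optimization in Algorithm 1 is replaced by the better of these two steps. A complete iteration, including the update of the gradient, then costs at most $c_dnq^5$ operations. For the cold start $\alpha^{(0)}=0$ we have $\gamma_0\le R$, so $\Lambda$ is logarithmic in $1/\lambda$ and $1/\varepsilon$.

## 5. Lower Bounds

We now show that no selection strategy can do substantially better as a function of $n$, $q$, and $\lambda$. For the construction, let $\lambda\le e^{-d}$ and

$$L:=\lceil\ln(1/\lambda)\rceil,\qquad B:=3\sqrt L,\qquad M:=40(9L)^d.$$

We place $M$ random points in $[0,B]^d$. They are numerous enough that most labelings cannot be fitted, yet no small subset of them admits strong cancellations.

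By a *polynomial of degree $D$* we mean a function $p(z)=\sum_{\beta\in\{0,\dots,D\}^d}a_\beta e^{\mathrm i\langle\beta,z\rangle}$. We write $\|p\|:=\sum_\beta|a_\beta|$ and note that this norm is submultiplicative. The first lemma is a standard small-value estimate based on the measure of Mahler (1960).

**Lemma 12** *Let $p$ have degree $D\ge1$ and $\|p\|=1$, and let $z$ be uniform on $[0,2\pi]^d$. Then $\mathbb P(|p(z)|<\theta^{2D})\le4^d\theta$ for all $\theta>0$.*

**Proof** First consider any nonzero univariate $p(t)=a\prod_l(e^{\mathrm it}-\zeta_l)$ with at most $D$ factors. Each coefficient satisfies $|a_\beta|\le2^D|a|\prod_l\max\{1,|\zeta_l|\}$, and

$$|e^{\mathrm it}-\zeta_l|\ge\max\{1,|\zeta_l|\}\,|\sin(t-\arg\zeta_l)|.$$

Since $\mathbb E|\sin t|^{-1/2}\le2$, Hölder's inequality gives $\mathbb E|p|^{-1/(2D)}\le2\sqrt2\,|a_\beta|^{-1/(2D)}$.

In $d$ variables, fix $\beta$ with $|a_\beta|\ge(D+1)^{-d}\ge2^{-dD}$. We apply the univariate estimate to one variable after the other, each time with the coefficient prescribed by $\beta$. This gives $\mathbb E|p|^{-1/(2D)}\le(2\sqrt2)^d2^{d/2}=4^d$. Markov's inequality finishes the proof. ■

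For $0<x\le M$ we define

$$\vartheta(x):=2+\log_2(M/x),\qquad H(x):=x^{1/d}\vartheta(x)^3.$$

For $x'\le x$ we have $\vartheta(x')\le\vartheta(x)(1+\log_2(x/x'))$, and hence

$$H(x')\le c_d\,(x'/x)^{1/(2d)}H(x),\qquad0<x'\le x\le M.\tag{8}$$

In particular, $\ln M\le H(1)\le c_dH(j)$ for $1\le j\le M$.

**Proposition 13** *There are distinct $x_1,\dots,x_M\in[0,B]^d$ such that, for all labels, all $1\le q\le M$, and all $v\in\mathbb R^M$ with at most $q$ nonzero entries,*

$$\|v\|_1\le e^{c_dH(q)}\sqrt{Q(v)}.$$

**Proof** Let $z_1,\dots,z_M$ be independent and uniform on $[0,2\pi]^d$, and put $x_i:=Bz_i/(2\pi)$.

*Step 1: Choosing the points.* Let $J\subset\{1,\dots,M\}$ have size $j\ge1$, and put $D_j:=\lceil j^{1/d}\rceil$. Since $(D_j+1)^d>j$, there is a polynomial $p_J$ of degree $D_j$ and norm one that vanishes at all $z_i$, $i\in J$. We choose it as a measurable function of these points only. Call $i\notin J$ *bad for $J$* if

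$$|p_J(z_i)|<\big(4^{-d}e^{-6\vartheta(j)^3}\big)^{2D_j}.$$

Given the points of $J$, these events are independent, and by Lemma 12 each has probability at most $e^{-6\vartheta(j)^3}$.

Let $b_j:=\lceil j/(2\vartheta(j)^2)\rceil\le j$. Both $\binom Mj$ and $\binom M{b_j}$ are at most $(eM/j)^j\le e^{j\vartheta(j)}$. The probability that some set of size $j$ has at least $b_j$ bad indices is therefore at most

$$e^{2j\vartheta(j)}e^{-3j\vartheta(j)}\le e^{-2j}.$$

These bounds sum to less than one. We can thus fix distinct points such that every nonempty $J$ has fewer than $|J|/(2\vartheta(|J|)^2)$ bad indices. If $i\notin J$ is not bad for $J$, then $|p_J(z_i)|\ge e^{-c_dH(|J|)}$.

*Step 2: Isolating half of a set.* Let $I$ have size $j\ge1$. Split $I$ recursively into two parts whose sizes differ by at most one, until only singletons remain. The parts at depth $t\ge1$ are disjoint and have size at most $\lceil j2^{-t}\rceil$. They exist only if $j2^{-t}>1/2$, so each such part $J$ satisfies $|J|\le j2^{1-t}$ and $\vartheta(|J|)\ge t+1$. Consequently, at most

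$$\sum_{t\ge1}\frac j{2(t+1)^2}<\frac j2$$

indices are bad for some part. Call the other indices of $I$ *good*.

For a good $i$, the siblings of the parts containing $i$ partition $I\setminus\{i\}$, with at most one sibling at each depth. Let $p$ be the product of their polynomials $p_J$. Then $p$ vanishes at $z_l$ for all $l\in I\setminus\{i\}$, and $\|p\|\le1$. Summing geometric series and using (8), we see that $p$ has degree at most $c_dj^{1/d}$ and that $|p(z_i)|\ge e^{-c_dH(j)}$.

*Step 3: Bounding the good coordinates.* Let $v$ be supported in $I$, and put $E(x):=e^{-\|x\|_2^2/(2B^2)}$. Let $\mu_\xi$ be the normal distribution with mean $\xi$ and covariance $B^{-2}\mathrm{Id}$. Since $B^2\ge2$, its density with respect to $\mu$ is at most $B^de^{\|\xi\|_2^2}$. Hence

$$\Big|\sum_ly_lv_lE(x_l)e^{\mathrm i\langle\xi,x_l\rangle}\Big|^2=\Big|\int\hat v\,d\mu_\xi\Big|^2\le B^de^{\|\xi\|_2^2}Q(v).\tag{9}$$

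The terms of the polynomial $p$ from Step 2 correspond to the frequencies $\xi=2\pi\beta/B$. Because $j\le M$, they satisfy $\|\xi\|_2^2\le c_dj^{2/d}/L\le c_dj^{1/d}$. Also $B^d\le M\le e^{c_dH(j)}$. Combining (9) with $\|p\|\le1$ gives

$$|v_i|\,E(x_i)\,|p(z_i)|=\Big|\sum_ly_lv_lE(x_l)p(z_l)\Big|\le e^{c_dH(j)}\sqrt{Q(v)}.$$

Since $E(x_i)\ge e^{-d/2}$, every good index satisfies $|v_i|\le e^{c_dH(j)}\sqrt{Q(v)}$.

*Step 4: Removing the good coordinates.* Let $\Gamma_j$ be the smallest constant in $[0,\infty]$ with $\|v\|_1\le\Gamma_j\sqrt{Q(v)}$ for all $v$ with at most $j$ nonzero entries, so that $\Gamma_0=0$. By Steps 2 and 3 and (8), such a $v$ splits as $v'+v''$, where $v''$ has at most $\lfloor j/2\rfloor$ nonzero entries and

$$\|v'\|_1\le P_j\sqrt{Q(v)},\qquad P_j:=e^{c_dH(j)}.$$

Here the number of good indices has been absorbed into $P_j$. The triangle inequality gives $\sqrt{Q(v'')}\le\sqrt{Q(v)}+\|v'\|_1\le(1+P_j)\sqrt{Q(v)}$, and therefore

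$$1+\Gamma_j\le(1+P_j)(1+\Gamma_{\lfloor j/2\rfloor}).$$

Iterating this inequality and using (8) yields $\ln(1+\Gamma_q)\le c_dH(q)$. ■

The final step resembles the perceptron argument of Novikoff (1962).

**Theorem 14** *Let $\lambda\le e^{-d}$ and $\varepsilon\le1/16$, and let $n$ be a multiple of $M$. For every Gaussian kernel on $\mathbb R^d$ there is an unweighted training set of size $n$ on which, for every $q\ge1$, every $q$-solver started at $\alpha^{(0)}=0$ needs at least*

$$\max\left\{\frac1\lambda\exp\Big(-c_d\,q^{1/d}\ln^3\Big(2+\frac{L^d}q\Big)\Big),\ \frac n{16q}\right\}$$

*iterations.*

**Proof** Take the points of Proposition 13. Let $\Psi$ be the map of Lemma 3 for $N:=L$ and $\varrho:=B$. Its dimension is at most $V:=(9L)^d$, and its error satisfies $\tau R\le d\lambda/2\le1/2$.

By Sauer's lemma, see (Devroye et al., 1996, Chapter 13), the sets $\{x:\langle w,\Psi(x)\rangle>0\}$ induce at most $(eM/V)^V=(40e)^V$ labelings of the points. By Hoeffding's inequality, a uniformly random labeling agrees with a given one on at least $3M/4$ points with probability at most $e^{-M/8}=e^{-5V}$. Since $40e<e^5$, there are labels such that, for every $w$, at least a quarter of the points satisfy $y_i\langle w,\Psi(x_i)\rangle\le0$. Our training set contains $n/M$ copies of each labeled point.

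For $\alpha\in[0,C]$, take $w:=\sum_ly_l\alpha_l\Psi(x_l)$. At least $n/4$ samples then satisfy

$$\nabla W_i(\alpha)\ge1-y_i\langle w,\Psi(x_i)\rangle-\tau R\ge1/2.$$

Hence $S(\alpha)\ge R/8-\langle\mathbf 1,\alpha\rangle$. If the solver stops after $T$ iterations, it follows that

$$X:=\langle\mathbf 1,\alpha^{(T)}\rangle\ge R/16.$$

At most $qT$ coordinates of $\alpha^{(T)}$ are nonzero, so $T\ge n/(16q)$. In particular $T\ge1$, which proves the first bound for $q>L^d$, provided that $c_d\ge4$.

Now let $q\le L^d$, and let $v^{(1)},\dots,v^{(T)}$ be the steps of the solver. Adding up the entries that belong to copies of one point changes neither $\langle\mathbf 1,v^{(\ell)}\rangle$ nor $Q(v^{(\ell)})$. Proposition 13 thus gives $\langle\mathbf 1,v^{(\ell)}\rangle\le\Gamma\sqrt{Q(v^{(\ell)})}$ with $\Gamma:=e^{c_dH(q)}$. By Lemma 2,

$$\sum_{\ell=1}^TQ(v^{(\ell)})\le2W(\alpha^{(T)})\le2X.$$

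The Cauchy–Schwarz inequality now yields $X\le\Gamma\sqrt{2TX}$, and so

$$T\ge\frac X{2\Gamma^2}\ge\frac1{64\lambda\Gamma^2}.$$

Finally, $H(q)\le c_dq^{1/d}\ln^3(2+L^d/q)$. ■

To combine the two theorems, fix $d$ and $\varepsilon\le1/16$. For a $q$-solver started at zero, consider the supremum of the number of iterations divided by $n$, taken over all $n$, all training sets in $\mathbb R^d$, and all Gaussian kernels. Let $\mathcal T(q,\lambda)$ be the infimum of this quantity over all $q$-solvers.

**Corollary 15** *Let $\lambda\to0$, and let $q=q(\lambda)$.*

*(i) We have $\mathcal T(q,\lambda)=\lambda^{-1+o(1)}$ if and only if $q/\ln^d(1/\lambda)\to0$.*

*(ii) If $q/\ln^d(1/\lambda)\to\infty$, then $\mathcal T(q,\lambda)=\lambda^{-o(1)}$.*

**Proof** Write $\kappa:=q^{1/d}/L$, and note that $\Lambda=O(L)$. The case $n=1$ shows $\mathcal T\ge1$, and Corollary 10 shows $\mathcal T=O(1/\lambda)$. Training sets with $n<q$ are solved in one iteration, so for upper bounds we may assume $q\le n$.

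If $\kappa\to0$, then Theorem 14 with $n=M$ gives

$$\mathcal T\ge\frac1{M\lambda}\exp\big(-c_dL\kappa\ln^3(2+\kappa^{-d})\big)=\lambda^{-1+o(1)}.$$

Otherwise $\kappa\ge\kappa_0>0$ along a sequence of values $\lambda\to0$. Put $\delta:=\min\{\kappa_0/450,1/(2d)\}$. Part (i) of Theorem 11 with $N:=m:=\lfloor\delta L\rfloor$ gives $\mathcal T=O(\lambda^{-1+\delta}+\lambda^{-1/2}L)$ along this sequence. This proves (i).

For (ii), fix $\delta\in(0,1)$, and put $N:=L$ and $m:=\lceil\delta L\rceil$. Since $\kappa\to\infty$, the first inequality in (4) holds for all small $\lambda$. Theorem 11 then gives $\mathcal T=O(\lambda^{-d\delta}L)$, and $\delta$ was arbitrary. ■

## 6. Conclusions

For Gaussian kernels in a fixed dimension, the working set size governs the polynomial term in the iteration bound of Steinwart et al. (2011):

- **Small working sets.** For $q=o(\ln^d(1/\lambda))$, the worst case requires $\lambda^{-1+o(1)}$ iterations per sample, however the working sets are selected.
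- **Growing working sets.** The term $1/(\lambda\varepsilon)$ can be reduced by a factor that is exponential in $q^{1/d}/\ln(eq)$. For fixed $\varepsilon$, this is optimal up to logarithmic factors in the exponent.
- **Polylogarithmic working sets.** For $q$ of order $(N\ln N)^d$ with $N\approx\ln(1/(\lambda\varepsilon))$, the polynomial term disappears and $O(n\Lambda)$ variable updates suffice.

The new upper bounds are specific to Gaussian kernels. Their constants are large and grow at least exponentially with $d$, and we make no claim about practical run times. The lower bound concerns solvers that optimize exactly over their working sets, so it does not cover momentum or over-relaxation. It also leaves open whether the factor $1/\varepsilon$ is necessary. Finally, we do not know the exact exponent of $1/\lambda$ when $q$ is a constant multiple of $\ln^d(1/\lambda)$.
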